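# A Near-Linear-Time Classical Sampler for Optimized Random Features on Prime Grids, with a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum sampler for optimized random features on $\mathbb Z_G^D$ has cost nearly linear in $\kappa=Q_{\max}/\epsilon$, the ratio of the kernel's largest spectral weight to the regularization parameter. Its dependence on the sampling error $\delta$ is polylogarithmic. The recent dequantization by Isogai, Murao, and Yamasaki instead scales as $\kappa^{18}\delta^{-6}$. In this work, we determine how far the exponent 18 can be lowered when the grid size $G$ is prime. For $\epsilon$ at most the diagonal value of the kernel, and in the same oracle and unit-cost arithmetic model, we give a classical sampler of expected cost $\kappa\operatorname{polylog}(\kappa/\delta)$. This matches the quantum bound up to logarithmic factors. For composite $G$, we obtain the exponent $1.69$. We also construct kernels with $Q_{\max}\ge G$ that require $\Omega(\kappa)$ classical queries, so the exponent 1 is optimal. The algorithm uses diagonal truncation as a recursive preconditioner and replaces kernel entries by fast Fourier transforms.

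---

*Introduction.*—Quantum-inspired algorithms reproduce many quantum linear-algebra routines with polynomial overhead [1–3]. The degree of that polynomial determines how much quantum advantage survives. For general matrices under sampling-and-query access, Chakrabarti, Herman, Kim, and Ozgul showed that a quartic gap in the normalized Frobenius norm is unavoidable, up to a logarithm [4]. Structured problems may allow a smaller gap.

Sampling optimized random features [5] is such a problem. Yamasaki, Subramanian, Sonoda, and Koashi [6] gave a quantum sampler whose cost is $\widetilde O[(Q_{\max}/\epsilon)\operatorname{polylog}(1/\delta)]$ times that of the oracles and the Fourier transform. Isogai, Murao, and Yamasaki [7] dequantized it by truncating the data distribution to its heavy coordinates and inverting the retained block. The corresponding factor in their runtime is $\widetilde O[(Q_{\max}/\epsilon)^{18}\delta^{-6}]$, and they leave the optimal powers undetermined.

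Existing techniques do not close this gap. Sketching algorithms [2, 3] and empirical leverage-score samplers [8, 9] work with a sampled submatrix of the feature matrix. At resolution $\epsilon$, both of its dimensions are in general at least of order $1/\epsilon$, so forming it takes quadratic time. Structured random features [10] accelerate the feature map of a single data point, which does not remove this cost.

Here we show that, for prime $G$, a classical algorithm attains the runtime of Ref. [6] in expectation, up to logarithmic factors. We also show that its exponent is optimal. The prime case includes the Boolean cube. For continuous data, $G$ is a discretization parameter and can be chosen prime.

Our construction borrows several known ideas. Recursive preconditioning comes from linear-system solvers [11–13], and fast transforms on pairwise independent points come from Fourier learning [14, 15]. We also use random projections for leverage scores [16], reweighting by a count of trials [17], randomized termination [18], and jackknife extrapolation [19]. The new ingredients are a hierarchy of diagonal truncations and a recursion that obtains a light-tailed estimate of an inverse from pairwise independence alone.

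*Problem setting.*—We use the model of Ref. [7], writing $Q$ for $Q^{(\tau)}$ and $q$ for $\hat q^{(\rho)}$. Let $\mathcal X=\mathbb Z_G^D$ and $n=G^D$. The kernel $k=F_D^\dagger QF_D$ is real symmetric, which means that its spectral weights satisfy $Q(y)=Q(-y)\ge0$. Their maximum $Q_{\max}$ is known. A query to $Q$ takes time $\mathbf q$, and a sample from the data distribution $q$ takes time $\mathbf s$. We will not need the entry queries to $q$ that Ref. [7] also allows. As in that work, real arithmetic and function evaluation have unit cost.

For $0<\epsilon\le Q_{\max}$, define
$$
a(y)=\frac{Q(y)}{Q_{\max}},\qquad \mu=\frac{\epsilon}{Q_{\max}},\qquad \chi_y(x)=e^{-2\pi i x\cdot y/G},\qquad \phi_y=\sqrt q\,\chi_y .
$$
Each $\phi_y$ is a unit vector. With $\mathbb E_y$ denoting the uniform average over $\mathcal X$, put
$$
K=\mathbb E_y[a(y)\phi_y\phi_y^\dagger]=\frac{\sqrt q\,k\sqrt q}{Q_{\max}},\qquad M=\mu I+K,\qquad \ell(y)=\phi_y^\dagger M^{-1}\phi_y .
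$$
The optimized distribution is
$$
\mathcal D_\epsilon(y)=\frac{a(y)\ell(y)}{nd},\qquad d=\mathbb E_y[a(y)\ell(y)].
$$
Our complexity parameter is
$$
\kappa=\frac{Q_{\max}}{\min\{\epsilon,\,k(0,0)\}} .
$$
Under the assumption $k(0,0)=\Omega(1)$ of Refs. [6, 7], it is $\Theta(Q_{\max}/\epsilon)$ whenever $\epsilon=O(1)$.

*Recursive-truncation method.*—Reference [7] truncates $q$ finely enough to approximate $M^{-1}$ directly. We truncate coarsely and use the result as a preconditioner.

Fix a large constant $\rho$ and let $\mu_j=\rho^j\mu$. Let $S_0$ be the support of $q$, and let $S_j=\{x:q(x)\ge\mu_j\}$ for $j\ge1$. With $P_j$ the projection onto the coordinates in $S_j$, define
$$
M_j=\mu_jI+P_jKP_j. \tag{1}
$$
Consecutive matrices have relative condition number $O(\rho)$. An accelerated iteration therefore solves a system at level $j$ through $O(\sqrt\rho\log\rho)$ systems at level $j+1$. The size bound $|S_j|\le1/\mu_j$ shrinks by the larger factor $\rho$. Hence the total work is nearly linear, provided that multiplication by $M_j$ is.

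For this multiplication, we replace the average defining $K$ by an average over a *pool* of $O(1/\mu_j)$ pairwise independent frequencies. For prime $G$, the pool can be a generalized arithmetic progression, on which the feature matrix has a fast transform. No kernel entry is ever computed.

The remaining difficulty is precision. Pairwise independence controls only second moments, and clipping such an estimator for rejection sampling leaves a polynomially small bias. We therefore expand an inverse quadratic form from both ends. The remainder pairs two independent residuals $r$ and $r'$. We sample the smaller residual explicitly and average over the larger one recursively. For every value of $r'$,
$$
\|r'\|\;\mathbb E_r\big[\|r\|\,\mathbf 1_{\|r\|\ge\|r'\|}\big]\le\mathbb E\|r\|^2 , \tag{2}
$$
so the quantity left to estimate stays small even when $r'$ is large. A large residual only calls for more repetitions, and second moments suffice to pay for them.

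*Main result.*—Let $\alpha=1$ if $G$ is prime and $\alpha=1.69$ otherwise. The following theorem is proved in Appendices A–F.

**Theorem 1** (Classical sampler). *Let $0<\epsilon\le Q_{\max}$ and $\delta\in(0,1)$. Given queries to $Q$, samples from $q$, and the values $Q_{\max}$ and $\kappa$, a randomized classical algorithm samples from a distribution within total variation distance $\delta$ of $\mathcal D_\epsilon$. Its expected runtime is*
$$
O\big[D\operatorname{polylog}G+\mathbf q+\mathbf s\big]\times\kappa^{\alpha}\operatorname{polylog}(2\kappa/\delta). \tag{3}
$$
*Its worst-case runtime is at most $O(1/\delta)$ times this bound.*

*Optimality.*—A set of frequencies of density about $1/\kappa$ can carry a constant fraction of $\mathcal D_\epsilon$, and a sampler must find it. This gives a reduction from unstructured search, proved in Appendix G.

**Theorem 2** (Lower bound). *Let $G\ge2$, $Q_{\max}\ge G$, $0<\epsilon\le Q_{\max}$, and $G^D\ge4\kappa$, where $\kappa=Q_{\max}/\min\{\epsilon,1\}$. There are a fixed, known distribution $q$ and a family of kernels with $k(0,0)=1$ on which sampling with error $1/8$ requires $\Omega(\kappa)$ expected classical queries to $Q$. It also requires $\Omega(\sqrt\kappa)$ quantum queries.*

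*Conclusion.*—On prime grids with $\epsilon\le k(0,0)$, the exponent 18 of Ref. [7] can be lowered to 1 and no further, and the expected cost becomes polylogarithmic in $1/\delta$. The runtime proved in Ref. [6] then gives no polynomial advantage over classical computation. A better quantum sampler is not excluded, but its worst-case advantage as a function of $\kappa$ is at most quadratic, up to logarithms.

Our constants are very large, and we have not analyzed bit complexity. We leave open whether the exponent 1 is attainable for composite $G$, and whether Eq. (3) can hold in the worst case.

## References

1. E. Tang, A quantum-inspired classical algorithm for recommendation systems, STOC (2019).
2. N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, and C. Wang, J. ACM **69**, 33 (2022).
3. A. Bakshi and E. Tang, SODA (2024), arXiv:2303.01492.
4. S. Chakrabarti, D. Herman, J. L. Kim, and G. Ozgul, The quartic gap between quantum and dequantized algorithms for linear algebra is tight, arXiv:2610.42069.
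5. F. Bach, J. Mach. Learn. Res. **18**(21), 1 (2017).
6. H. Yamasaki, S. Subramanian, S. Sonoda, and M. Koashi, NeurIPS (2020), arXiv:2004.10756.
7. N. Isogai, M. Murao, and H. Yamasaki, A quantum-inspired dequantization method for diagonally weighted matrix functions, arXiv:2609.10729.
8. Z. Li, J.-F. Ton, D. Oglic, and D. Sejdinovic, ICML (2019), arXiv:1806.09178.
9. S. Shahrampour and S. Kolouri, arXiv:1903.08329.
10. S. Mahabadi, S. Silwal, and T. Wagner, Random Fourier features in near-linear time, arXiv:2610.14751.
11. D. A. Spielman and S.-H. Teng, SIAM J. Matrix Anal. Appl. **35**, 835 (2014).
12. M. B. Cohen, R. Kyng, J. W. Pachocki, R. Peng, and A. Rao, Preconditioning in expectation, arXiv:1401.6236.
13. M. Dereziński and A. Sidford, Approaching optimality for solving dense linear systems with low-rank structure, preprint (2025).
14. O. Goldreich and L. A. Levin, A hard-core predicate for all one-way functions, STOC (1989).
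15. A. C. Gilbert, S. Muthukrishnan, and M. Strauss, Improved time bounds for near-optimal sparse Fourier representations, Proc. SPIE **5914** (2005).
16. D. A. Spielman and N. Srivastava, SIAM J. Comput. **40**, 1913 (2011).
17. R. M. Karp, M. Luby, and N. Madras, J. Algorithms **10**, 429 (1989).
18. C.-H. Rhee and P. W. Glynn, Oper. Res. **63**, 1026 (2015).
19. W. R. Schucany, H. L. Gray, and D. B. Owen, J. Am. Stat. Assoc. **66**, 524 (1971).
20. E. Rio, J. Theor. Probab. **22**, 146 (2009).
21. J. A. Tropp, Found. Trends Mach. Learn. **8**, 1 (2015).
22. P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory* (Springer, 1997).
23. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, 1983).
24. C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).

## Appendix A: Preliminaries

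### 1. Notations and elementary bounds

We measure *cost* in units of $D\operatorname{polylog}G+\mathbf q+\mathbf s$, and $\widetilde O$ hides factors polylogarithmic in its argument. We write $\|v\|_A^2=v^\dagger Av$ and $\|b\|_*=\|b\|_{M^{-1}}$. For a scalar random variable, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. A distribution is *$N$-explicit* if it is given as a list of at most $N$ points with their probabilities.

Since $0\le a\le1$, orthogonality of characters gives $K\preceq\operatorname{diag}(q)\preceq I$. Moreover, $\operatorname{tr}K=k(0,0)/Q_{\max}$ and $d=\operatorname{tr}KM^{-1}\ge\operatorname{tr}K/(\mu+\operatorname{tr}K)$. Hence
$$
\frac12\le\ell(y)\le\frac1\mu\le\kappa,\qquad \frac1{\mu d}\le2\kappa. \tag{A1}
$$

### 2. Concentration inequalities

**Lemma 3** (Moment inequality [20]). *For $p\ge2$ and independent centered real $X_i$, we have $\|\sum_iX_i\|_p^2\le(p-1)\sum_i\|X_i\|_p^2$. In particular, the average $\bar Z$ of $R$ independent copies of $Z$ satisfies $\|\bar Z-\mathbb EZ\|_p\le2\sqrt{p/R}\,\|Z\|_p$.*

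**Lemma 4** (Matrix Bernstein inequality [21, Theorem 7.7.1]). *Let $X_i$ be independent centered Hermitian matrices with $\|X_i\|\le L$ and $\sum_i\mathbb EX_i^2\preceq V$. For $t\ge\|V\|^{1/2}+L/3$,*
$$
\Pr\Big[\big\|\textstyle\sum_iX_i\big\|\ge t\Big]\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+Lt/3}\Big).
$$

## Appendix B: Frequency pools

This appendix constructs the pools and establishes the two ways in which we use them.

**Lemma 5** (Pools). *For every integer $m_0\ge1$, there is a random tuple $Y=(y_1,\dots,y_m)$ with $m_0\le m\le4m_0$ whose entries are uniform and pairwise independent, and whose law is translation invariant. For any $S\subseteq\mathcal X$, drawing $Y$ and applying the matrix $(\chi_{y_t}(x))_{t\le m,\,x\in S}$ or its adjoint costs $\widetilde O((m+|S|)^\alpha)$.*

*Proof.* Suppose first that $G$ is prime. Put $r=\lfloor\log_Gm_0\rfloor$ and $c=\lceil m_0/G^r\rceil\le G$. For independent uniform $g_0,\dots,g_{r+1}\in\mathcal X$, take the points
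$$
g_0+\sum_{i=1}^rb_ig_i+tg_{r+1},\qquad b\in\mathbb Z_G^r,\quad 0\le t<c .
$$
Two distinct indices differ by a nonzero vector over the field $\mathbb Z_G$. The difference of the two points is thus uniform, and it is independent of $g_0$. This proves the distributional claims.

Partition $S$ into sets $S_z$ according to $z=(x\cdot g_1,\dots,x\cdot g_r)$. The transform of a vector $v$ at the index $(b,t)$ is
$$
\sum_{z\in\mathbb Z_G^r}e^{-2\pi i b\cdot z/G}\sum_{x\in S_z}v_x\chi_{g_0}(x)\chi_{g_{r+1}}(x)^t .
$$
The inner sums are the first $c$ Taylor coefficients in $X$ of $\sum_{x\in S_z}v_x\chi_{g_0}(x)/(1-\chi_{g_{r+1}}(x)X)$. Fast polynomial arithmetic computes them in $\widetilde O(|S_z|+c)$ operations [22]. The outer sums are $c$ fast Fourier transforms of size $G^r$. The total is $\widetilde O(m+|S|)$. Reversing a linear computation applies its adjoint at the same asymptotic cost [22].

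For arbitrary $G$, put $c=\lceil\sqrt{m_0}\rceil$ and take the $c^2$ points $g_i+g'_j$, with all $g_i,g'_j$ independent and uniform. These points have the required distribution. The transform is the product of a $c\times|S|$ matrix and an $|S|\times c$ matrix. With the matrix multiplication exponent bounded by $2.38$, it costs $O((1+|S|/c)c^{2.38})=O((m+|S|)^{1.69})$. ∎

A pool *anchored at $y$*, denoted by $Y^y$, is obtained by drawing a pool, choosing a uniform index $t$, and translating the pool by $y-y_t$. By translation invariance, this is the conditional law given $y_t=y$. Each of the other entries is therefore uniform, and every function $F$ satisfies
$$
\mathbb E\,\frac1m\sum_tF(y_t,Y)=\mathbb E_y\,\mathbb E\,F(y,Y^y). \tag{B1}
$$
A hat on $M$ or $M_j$ means that $K$ is replaced by $\widehat K=m^{-1}\sum_ta(y_t)\phi_{y_t}\phi_{y_t}^\dagger$.

**Lemma 6** (Variance). *We have $\mathbb E\widehat M_j=M_j$ and, for every $v$,*
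$$
\mathbb E\|(\widehat M_j-M_j)v\|_{M_j^{-1}}^2\le\frac{\|v\|_{M_j}^2}{m\mu_j},\qquad
\mathbb E|v^\dagger(\widehat M-M)v|^2\le\frac{\|v\|_M^4}{m\mu}.
$$

*Proof.* Uniformity gives the mean. Pairwise independence, $a\le1$, and $\|\phi_y\|_2=1$ give
$$
\mathbb E\|(\widehat M_j-M_j)v\|_2^2\le\frac1m\mathbb E_y\big[a(y)|\phi_y^\dagger P_jv|^2\big]\le\frac{\|v\|_{M_j}^2}m .
$$
The first bound follows from $M_j\succeq\mu_jI$. The second follows from the case $j=0$ by the Cauchy–Schwarz inequality. ∎

**Lemma 7** (Weighted draws). *Let $h:\mathcal X\to\mathbb C$, and suppose that a known $w>0$ satisfies $\mathbb E_y|h|+\max|h|/m\le w$. There is a procedure $\mathrm{Draw}(h,w)$ that evaluates $h$ on at most three pools in expectation and returns a point $y$ and an integer $J\ge0$. For all $z\in\mathcal X$ and integers $i\ge0$,*
$$
\mathbb E[J\mathbf 1_{y=z}]=\frac{|h(z)|}{2wn},\qquad \Pr[J>i]\le2^{-i}.
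$$
*Replacing $J$ by $\min\{J,p\}$, for an integer $p\ge1$, multiplies the first expectation by a factor in $[1-2^{-p},1]$.*

*Proof.* Call a pool *balanced* if the average of $|h|$ over it is at most $2w$. Draw a pool. If it is balanced, select each index $t$ with probability $|h(y_t)|/(2wm)$, these choices being mutually exclusive. If no index is selected, return $J=0$. Otherwise set $y=y_t$, and let $J$ be the number of independent pools anchored at $y$ that are drawn until one is balanced.

Let $\pi(z)$ be the probability that $Y^z$ is balanced. Markov's inequality gives $\pi(z)\ge1/2$. By Eq. (B1), the point $z$ is selected with probability $\pi(z)|h(z)|/(2wn)$. Given this selection, $J$ is geometric with mean $1/\pi(z)$, and $\min\{J,p\}$ has mean $[1-(1-\pi(z))^p]/\pi(z)$. All the claims follow. ∎

## Appendix C: Recursive diagonal truncation

In this appendix and the next, $q$ is $N$-explicit and all vectors are supported on $S_0$.

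**Lemma 8** (Linear solver). *For $0<\sigma<1$, there is a random matrix $B$ such that, for every $b$,*
$$
\mathbb E\|Bb-M^{-1}b\|_M^2\le\sigma^2\|b\|_*^2 .
$$
*Drawing $B$ in implicit form and applying $B$ or $B^\dagger$ costs $\widetilde O((N+\mu^{-1}\sigma^{-2})^\alpha)$.*

*Proof.* We first compare consecutive levels, then analyze the iteration, and finally bound its cost. Set $\rho=10^6$, $\theta=1/(3\sqrt\rho)$, and $\eta=\theta^2/32$. We may assume that $\sigma\le\eta$.

Since $K\preceq\operatorname{diag}(q)$, we have $\|(P_j-P_{j+1})v\|_K^2\le\mu_{j+1}\|v\|_2^2$. Each of $\|P_jv\|_K^2$ and $\|P_{j+1}v\|_K^2$ is thus at most twice the other plus $2\mu_{j+1}\|v\|_2^2$. Therefore
$$
M_j\preceq3M_{j+1},\qquad M_{j+1}\preceq3\rho M_j . \tag{C1}
$$
The matrix $T=M_{j+1}^{-1}M_j/3$ is self-adjoint for the $M_j$ inner product, and its spectrum lies in $[\theta^2,1]$.

Say that $B_j$ has *accuracy* $\sigma$ if it satisfies the stated bound with $M_j$ in place of $M$. At the first level with $\mu_j>1$, the set $S_j$ is empty and $B_j=I/\mu_j$ is exact.

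Suppose that $B_{j+1}$ has accuracy $\eta$. Outside $S_j$, let $B_j$ act as $1/\mu_j$, which is exact. For $b$ supported on $S_j$, start from $u_{-1}=u_0=0$ and run the heavy-ball iteration
$$
u_{t+1}=u_t+\tfrac13B_{j+1}(b-\widehat M_ju_t)+(1-\theta)^2(u_t-u_{t-1}).
$$
Each step uses a fresh copy of $B_{j+1}$ and a fresh pool with $m\ge1/(\nu^2\mu_j)$, where $\nu=\theta^2\sigma/8$. The iterates remain supported on $S_j$, and $B_jb$ is the last iterate.

Normalize $\|b\|_{M_j^{-1}}=1$. Put $e_t=u_t-M_j^{-1}b$ and $E_t=(\mathbb E\|e_t\|_{M_j}^2)^{1/2}$. Then
$$
e_{t+1}=2(1-\theta)Xe_t-(1-\theta)^2e_{t-1}+\xi_t,\qquad X=\frac{1+(1-\theta)^2-T}{2(1-\theta)},
$$
where $X$ has spectrum in $[0,1]$ and
$$
3\xi_t=(B_{j+1}-M_{j+1}^{-1})(b-\widehat M_ju_t)-M_{j+1}^{-1}(\widehat M_j-M_j)u_t .
$$
Lemma 6 and the first inequality in Eq. (C1) give
$$
(\mathbb E\|\xi_t\|_{M_j}^2)^{1/2}\le\eta\,[E_t+\nu(E_t+1)]+\nu(E_t+1)\le\frac{\theta^2}{16}E_t+2\nu .
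$$
In terms of the Chebyshev polynomials $U_i$ of the second kind, the recurrence has the solution
$$
e_t=(1-\theta)^t\big[U_t(X)-(1-\theta)U_{t-1}(X)\big]e_0+\sum_{i<t}(1-\theta)^iU_i(X)\,\xi_{t-1-i}.
$$
Since $|U_i|\le i+1$ on $[-1,1]$,
$$
E_t\le(2t+1)(1-\theta)^t+\sum_{i<t}(i+1)(1-\theta)^i\Big(\frac{\theta^2}{16}E_{t-1-i}+2\nu\Big).
$$
Let $\lambda=1-\theta/2$, so that $1-\theta\le\lambda^2$. We have
$$
(2t+1)\lambda^t\le\frac4\theta,\qquad \sum_{i\ge0}(i+1)\lambda^{i-1}\le\frac8{\theta^2},\qquad \sum_{i\ge0}(i+1)(1-\theta)^i=\frac1{\theta^2}.
$$
Induction on $t$ now yields $E_t\le8\lambda^t/\theta+4\nu/\theta^2$. Thus $\lceil(2/\theta)\ln(16/(\theta\sigma))\rceil$ steps give accuracy $\sigma$.

At every level $j\ge1$, we use this construction with $\sigma=\eta$. The number of steps is then below $2\cdot10^5<\rho/2$. Since $|S_j|\le1/\mu_j$, the cost $C_j$ of applying $B_j$ on $S_j$ satisfies
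$$
C_j\le\frac\rho2\Big(C_{j+1}+\widetilde O(\mu_j^{-\alpha})\Big).
$$
Summing the geometric series gives $C_1=\widetilde O(\mu^{-\alpha})$. Level 0 uses the requested $\sigma$ and takes $O(\log(1/\sigma))$ steps, which gives the stated cost. Once the pools are fixed, the whole computation is linear in $b$, so reversing it applies $B^\dagger$. ∎

**Lemma 9** (Amplification). *The following procedures can be implemented with failure probability at most $\zeta$, at $\operatorname{polylog}(2/\zeta)$ times the cost in Lemma 8.*

- *$\mathrm{Norm}(b)$ returns a number in $[\|b\|_*,2\|b\|_*]$.*
- *$\mathrm{Solve}(b)$, for $\|b\|_*\le1$, returns $u$ with $\|u-M^{-1}b\|_M\le\sigma$.*

*Proof.* With accuracy $1/12$, the value $\operatorname{Re}b^\dagger Bb$ lies in $[\frac23,\frac43]\|b\|_*^2$ with probability above $0.9$. For Norm, take the median of independent copies, multiply by $3/2$, and take the square root. By Lemma 6, medians of $v^\dagger\widehat Mv$ likewise give a number in $[\|v\|_M,2\|v\|_M]$.

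For Solve, we use the vector median rule of Ref. [23]. Compute $O(\log(2/\zeta))$ candidates, each within $\sigma/8$ of $M^{-1}b$ with probability at least $0.9$. Return one whose estimated distance to more than half of the candidates is at most $\sigma/2$. Suppose that a majority of the candidates are accurate and all distance estimates are correct. Then every accurate candidate qualifies, and every qualifying candidate is within $\sigma/2$ of an accurate one. ∎

Until the end of Appendix F, we analyze *ideal* versions of Norm and Solve, in which each call is conditioned on returning a correct answer.

## Appendix D: Light-tailed estimation of a score

This appendix implements the idea in Eq. (2).

**Lemma 10.** *Let $q$ be $N$-explicit, $y\in\mathcal X$, and $p\ge2$ an integer. With ideal subroutines, one can draw a real random variable $Z$ such that*
$$
|\mathbb EZ-\ell(y)|\le2^{-p}\ell(y),\qquad \|Z\|_p\le200p\,\ell(y).
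$$
*This takes $O(1)$ subroutine calls and pool transforms in expectation, with $\sigma=2^{-8}p^{-1/2}$ and pools of size $O(p/\mu)$.*

*Proof.* We define a recursive estimator and then bound its bias, its moments, and its cost. Use pools with $m\ge4/(\mu\sigma^2)$, and write $\langle b,c\rangle=\operatorname{Re}b^\dagger M^{-1}c$.

Call $(b,u)$ a *solved pair* if $\|b\|_*\le1$ and $\|u-M^{-1}b\|_M\le\sigma$. In this case $\|u\|_M\le2$. A pool defines a *residual* $r=b-\widehat Mu$ with *label* $\tau=\mathrm{Norm}(r)$. Lemma 6 gives $\mathbb E\|r\|_*^2\le4\sigma^2$, and $\|\widehat M\|\le2$ gives $\|r\|_*\le5/\mu$. Hence
$$
\mathbb Er=b-Mu,\qquad \mathbb E\tau^2\le16\sigma^2,\qquad \tau\le10/\mu . \tag{D1}
$$
For a half-line $H$, put $\bar r_H=\mathbb E[r\mathbf 1_{\tau\in H}]$. The following algorithm estimates $\langle c,\bar r_H\rangle$.

> **Algorithm 1:** $\mathrm{Est}_j(c;b,u,H)$
>
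> **Input:** A depth $j$, a vector $c$ with $\|c\|_*\le1$, a solved pair $(b,u)$, and a half-line $H$.
>
> 1. Set $v=\mathrm{Solve}(c)$ and $h(z)=a(z)(v^\dagger\phi_z)(\phi_z^\dagger u)$. Obtain $(z,J)$ from $\mathrm{Draw}(h,5)$.
> 2. Compute residual labels $\tau_1,\tau_2$ of $(b,u)$, using a fresh pool for $\tau_1$ and a fresh pool anchored at $z$ for $\tau_2$. Set
> $$Z_0=\operatorname{Re}[v^\dagger(b-\mu u)]\,\mathbf 1_{\tau_1\in H}-10J\operatorname{Re}\frac{h(z)}{|h(z)|}\,\mathbf 1_{\tau_2\in H}.$$
> 3. If $j=0$, return $Z_0$. Otherwise, return $Z_0$ with probability $7/8$ and continue with probability $1/8$.
> 4. Draw independent labeled residuals $(r,\tau)$ of $(b,u)$ and $(r',\tau')$ of $(c,v)$.
> 5. Let $Z_1$ be $\tau'$ times the average of $\lceil2^{12}p\tau'^2\rceil$ independent calls to $\mathrm{Est}_{j-1}(r'/\tau';b,u,H\cap[\tau',\infty))$.
> 6. Let $Z_2$ be $\tau\mathbf 1_{\tau\in H}$ times the average of $\lceil2^{12}p\tau^2\rceil$ independent calls to $\mathrm{Est}_{j-1}(r/\tau;c,v,(\tau,\infty))$.
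> 7. Return $Z_0+8(Z_1+Z_2)$.
>
> A term whose prefactor $J$, $\tau$, or $\tau'$ vanishes is defined to be zero.

Condition on $v$. We have $\mathbb E_y|h|\le\|u\|_K\|v\|_K\le4$ and $\max|h|\le4/\mu\le m$, so Lemma 7 applies with $w=5$. Since
$$
v^\dagger r=v^\dagger(b-\mu u)-\frac1m\sum_th(y_t),
$$
that lemma and Eq. (B1) give $\mathbb EZ_0=\operatorname{Re}v^\dagger\bar r_H$. Moreover, $|v^\dagger(b-\mu u)|\le6$, and the geometric tail of $J$ gives $\|J\|_p\le2p$. Thus $\|Z_0\|_p\le23p$.

The part of the target that $Z_0$ misses is $\langle c-Mv,\bar r_H\rangle=\mathbb E[\langle r',r\rangle\mathbf 1_{\tau\in H}]$. Splitting it according to whether $\tau\ge\tau'$ gives
$$
\langle c,\bar r_H\rangle=\mathbb EZ_0+\mathbb E\big\langle r',\bar r_{H\cap[\tau',\infty)}\big\rangle+\mathbb E\big[\mathbf 1_{\tau\in H}\big\langle r,\bar r'_{(\tau,\infty)}\big\rangle\big]. \tag{D2}
$$
Steps 5 and 6 estimate the last two terms.

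Let $\beta_j$ be the supremum of the absolute bias of $\mathrm{Est}_j$ over all valid inputs. We have $\beta_0\le2\sigma^2\le1$. Equations (D1) and (D2) give
$$
\beta_j\le(\mathbb E\tau+\mathbb E\tau')\beta_{j-1}\le8\sigma\beta_{j-1},
$$
and hence $\beta_j\le4^{-j}$.

Next, let $\gamma_j$ be the supremum of $\|\mathrm{Est}_j\|_p$. For every value of $(r',\tau')$,
$$
\big|\langle r',\bar r_{H\cap[\tau',\infty)}\rangle\big|\le\tau'\,\mathbb E_\tau[\tau\mathbf 1_{\tau\ge\tau'}]\le\mathbb E\tau^2\le16\sigma^2 .
$$
The conditional mean of $Z_1$ therefore has modulus at most $16\sigma^2+10\beta_{j-1}/\mu$. By Lemma 3, its conditional fluctuation has $p$-norm at most $\gamma_{j-1}/32$. The same bounds hold for $Z_2$, so
$$
\gamma_j\le24p+\frac{160}\mu4^{1-j}+\frac{\gamma_{j-1}}2,\qquad\text{and hence}\qquad \gamma_j\le48p+\frac{640}\mu2^{-j}.
$$
Take $j=p+\lceil\log_2(640/\mu)\rceil$, so that $\gamma_j\le49p$.

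To estimate the score, set $\tau_0=\mathrm{Norm}(\phi_y)$, $b=\phi_y/\tau_0$, and $u=\mathrm{Solve}(b)$. Return
$$
Z=\tau_0^2\big[\operatorname{Re}b^\dagger u+\mathrm{Est}_j(b;b,u,[0,\infty))\big].
$$
We have $\ell(y)=\tau_0^2[\operatorname{Re}b^\dagger u+\langle b,\mathbb Er\rangle]$, with $\tau_0^2\le4\ell(y)$ and $|b^\dagger u|\le2$. Both stated bounds follow.

Finally, for any valid input, the expected number of direct recursive calls is at most $\frac18\cdot2(1+2^{12}p\cdot16\sigma^2)=\frac12$. The whole recursion thus contains at most two calls in expectation. Each uses $O(1)$ subroutine calls and pools in expectation. ∎

## Appendix E: From explicit to sampled data

We now allow an arbitrary $q$, accessed only through samples. Let $\ell_N(y)$ be the score for the empirical distribution of $N$ samples. Fix an integer $p\ge11$, and let $N_0=\lceil Cp^2\mu^{-1}\ln(12/\mu)\rceil$ for a sufficiently large absolute constant $C$.

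**Lemma 11** (Empirical scores). *Fix $y$ and write $\ell=\ell(y)$. There is a real polynomial $P$ of degree at most $p$ with $P(0)=\ell$ such that, for all $N\ge N_0$,*
$$
\Pr\big[|\ell_N-\ell|>\ell/2\big]\le(\mu/12)^{p+1},\qquad |\mathbb E\ell_N-P(1/N)|\le8\cdot2^{-p}\ell .
$$

*Proof.* Let $\psi_x$ have a distinguished coordinate $\overline{\chi_y(x)}$, indexed by $0$, and further coordinates $\sqrt{a(z)/n}\,\overline{\chi_z(x)}$ for $z\in\mathcal X$. Then $\|\psi_x\|_2^2\le2$. Put $\Gamma=\mu I+\sum_xq(x)\psi_x\psi_x^\dagger$.

Let $V$ be the matrix with columns $\sqrt{a(z)/n}\,\phi_z$, so that $K=VV^\dagger$. The Schur complement formula gives
$$
\frac1{(\Gamma^{-1})_{00}}=\mu+1-\phi_y^\dagger V(\mu I+V^\dagger V)^{-1}V^\dagger\phi_y=\mu(1+\ell).
$$
The same identity holds for the empirical matrix $\Gamma_N$. Hence, with $\Delta=\Gamma^{-1/2}(\Gamma_N-\Gamma)\Gamma^{-1/2}$ and a fixed unit vector $e$,
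$$
\frac{1+\ell_N}{1+\ell}=\varphi(\Delta):=\frac1{e^\dagger(I+\Delta)^{-1}e}.
$$

The matrix $\Delta$ is the average of $N$ independent copies of $W-\mathbb EW$, where $W=\Gamma^{-1/2}\psi_x\psi_x^\dagger\Gamma^{-1/2}$ and $x\sim q$. We have $\operatorname{tr}W\le2/\mu$. Also $1/2\le\|\mathbb EW\|\le1$, because $\mathbb EW=I-\mu\Gamma^{-1}$ and $\Gamma_{00}=1+\mu$. Apply Lemma 4 with $L=2/(N\mu)$ and variance bound $L\,\mathbb EW$. This gives
$$
\Pr[\|\Delta\|>1/6]\le\frac{32}\mu e^{-\Omega(N\mu)}\le(\mu/12)^{p+1}.
$$
When $\|\Delta\|\le1/6$, we have $|\ell_N-\ell|\le(1+\ell)/6\le\ell/2$ by Eq. (A1). This proves the first bound.

The function $z\mapsto\varphi(z\Delta)$ is analytic and bounded by 2 for $|z|\,\|\Delta\|\le1/3$. Its $j$th Taylor coefficient $\varphi_j(\Delta)$ is a homogeneous polynomial of degree $j$ in $\Delta$. We have $\varphi_0=1$, and Cauchy's estimate gives $|\varphi_j(\Delta)|\le2(3\|\Delta\|)^j$.

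Truncation after degree $p$ therefore has error at most $2^{1-p}$ when $\|\Delta\|\le1/6$. It always has error at most $(6/\mu)^{p+1}$, since $\varphi(\Delta)\le2/\mu$ and $\|\Delta\|\le2/\mu$. Its expected error is thus at most $2.5\cdot2^{-p}$.

For $j\ge1$, expand $\varphi_j(\Delta)$ multilinearly in the $N$ samples. The expectation of a term depends only on which sample indices coincide, and it vanishes if some index occurs exactly once. A pattern with $i\le j/2$ distinct indices has total coefficient $N(N-1)\cdots(N-i+1)/N^j$. Hence $\mathbb E\varphi_j(\Delta)$ is a polynomial in $1/N$ of degree less than $j$, with no constant term. Define $P$ by
$$
P(1/N)=(1+\ell)\sum_{j\le p}\mathbb E\varphi_j(\Delta)-1 .
$$
The second bound follows from $1+\ell\le3\ell$. ∎

**Lemma 12** (Accurate scores). *With ideal subroutines, one can draw, for any $y$, a real random variable $\Lambda(y)$ such that*
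$$
|\mathbb E\Lambda(y)-\ell(y)|\le40p\,2^{-p}\ell(y),\qquad \|\Lambda(y)-\ell(y)\|_p\le\ell(y)/2 .
$$
*This takes $\operatorname{poly}(p)$ applications of Lemma 10, each to an empirical distribution of $O(p^2N_0)$ samples, and $\operatorname{poly}(p)$ further operations.*

*Proof.* Let $R=4p^2$ and $N_i=\lceil RN_0/i\rceil$ for $1\le i\le R$. Since $N_0\ge R$, the point $x_i=N_0/N_i$ lies in $[(i-1)/R,\,i/R]$.

Markov's polynomial inequality states that $\max_{[0,1]}|f'|\le2p^2\max_{[0,1]}|f|$ when $\deg f\le p$. It implies $|f(0)|\le2\max_i|f(x_i)|$. By duality, the linear conditions
$$
\sum_ic_if(x_i)=f(0)\qquad(\deg f\le p)
$$
have a real solution with $\sum_i|c_i|\le2$. Compute the solution of least Euclidean norm, which satisfies $\sum_i|c_i|\le2\sqrt R=4p$.

Let $Z_i$ be the output of Lemma 10 for a fresh empirical distribution of $N_i$ samples. Lemma 11 and Eq. (A1) give $\|\ell_{N_i}\|_p\le\frac32\ell+\frac1{12}\le2\ell$. Consequently,
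$$
|\mathbb EZ_i-P(1/N_i)|\le10\cdot2^{-p}\ell,\qquad \|Z_i\|_p\le400p\,\ell .
$$
The sum $\sum_ic_iZ_i$ has bias at most $40p2^{-p}\ell\le\ell/4$ and $p$-norm at most $1600p^2\ell$. Let $\Lambda$ be the average of $O(p^5)$ independent copies of this sum. By Lemma 3, its fluctuation has $p$-norm at most $\ell/4$. ∎

**Lemma 13** (Rough scores). *One can construct a random function $s:\mathcal X\to[0,1/\mu]$ such that, for each $y$,*
$$
\Pr\big[\ell(y)\le s(y)\le2500\,\ell(y)\big]\ge1-4^{-p}.
$$
*Constructing $s$ and evaluating it on a pool of size $m$ costs $\operatorname{poly}(p)\,\widetilde O((m+1/\mu)^\alpha)$.*

*Proof.* Draw an empirical distribution of $N_0$ samples, and form $\phi_y$ and $M$ from it. Draw $B$ from Lemma 8 with $\sigma=1/20$, and draw an independent pool of size $m'\ge400/\mu$. Let the vector $\xi$ and the scalars $\xi_t$ be independent standard complex Gaussians, and set
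$$
g=\sqrt\mu\,\xi+\frac1{\sqrt{m'}}\sum_t\xi_t\sqrt{a(y_t)}\,\phi_{y_t},\qquad s_1(y)=|\phi_y^\dagger B^\dagger g|^2 .
$$
The vector $g$ has conditional covariance $\widehat M$. Once $B^\dagger g$ is known, one transform evaluates $s_1$ on a pool.

Fix $y$ and put $v=B\phi_y$. By Lemmas 11, 8, and 6, respectively, each of the following holds with probability at least $0.99$:
$$
\frac{\ell_{N_0}(y)}{\ell(y)}\in\Big[\frac12,\frac32\Big],\qquad \frac{\|v\|_M^2}{\ell_{N_0}(y)}\in\Big[\frac14,\frac94\Big],\qquad \frac{v^\dagger\widehat Mv}{\|v\|_M^2}\in\Big[\frac12,\frac32\Big].
$$
Conditionally, $s_1(y)$ equals $v^\dagger\widehat Mv$ times an exponential variable of mean one. That variable lies in $[0.1,3]$ with probability above $0.85$. Hence $160s_1(y)\in[\ell(y),2500\ell(y)]$ with probability above $0.8$. Let $s$ be the median of $O(p)$ independent copies of $160s_1$, capped at $1/\mu$. ∎

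## Appendix F: Proof of Theorem 1

Choose an integer $p\ge11$ of order $\log(2\kappa/\delta)$ such that $(42p+4\kappa)2^{-p}\le\delta/8$.

> **Algorithm 2:** Sampling an optimized feature
>
> 1. Construct $s$ by Lemma 13 and set $h=as$. Evaluate $h$ on pools of size $m=\Theta(\kappa)$, with $m\ge256\kappa$.
> 2. Let $w$ be four times the median of the averages of $h$ over $O(p)$ pools. If $w=0$, return an arbitrary point.
> 3. Repeat the following $O(p^2)$ times.
>    - Obtain $y$ and $J'=\min\{J,p\}$ from $\mathrm{Draw}(h,w)$, stopping it after $p$ anchored pools.
>    - If $J'>0$, draw $\Lambda(y)$ by Lemma 12 and clip it to $[0,2s(y)]$, obtaining $\Lambda'(y)$. Return $y$ with probability $J'\Lambda'(y)/(2p\,s(y))$.
> 4. Return an arbitrary point.

*Proof.* We first prove correctness with ideal subroutines. We then bound the runtime and remove the idealization.

Call $y$ *regular* if $\ell(y)\le s(y)\le2500\ell(y)$. By Markov's inequality, the fraction of irregular points is at most $2^{-p}$, except with probability $2^{-p}$. Assume that this holds. Equation (A1) gives $2^{-p}/\mu\le d/2$, and therefore
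$$
d/2\le\mathbb E_yh\le2501d,\qquad \frac{\max h}m\le\frac1{m\mu}\le\frac{\mathbb E_yh}{64}.
$$
A pool average of $h$ thus has variance at most $(\mathbb E_yh)^2/64$. Except with probability $2^{-p}$, Step 2 gives $2\mathbb E_yh\le w\le6\mathbb E_yh$. Assume this as well, so that Lemma 7 applies.

For regular $y$, the clipping interval contains $[0,2\ell]$, where $\ell=\ell(y)$. Hence
$$
\mathbb E|\Lambda'-\Lambda|\le\mathbb E\big[|\Lambda-\ell|\,\mathbf 1_{|\Lambda-\ell|>\ell}\big]\le\ell^{1-p}\,\mathbb E|\Lambda-\ell|^p\le2^{-p}\ell .
$$
Let $\pi_y$ be the probability that one repetition returns $y$. By Lemma 7,
$$
4wpn\,\pi_y=\vartheta_y\,a(y)\,\mathbb E\Lambda'(y),\qquad \vartheta_y\in[1-2^{-p},1].
$$
For regular $y$, the right-hand side equals $a(y)\ell(y)$ up to relative error $42p2^{-p}$. For irregular $y$, both quantities lie in $[0,2/\mu]$. Using Eq. (A1) again, we obtain
$$
\sum_y\Big|\frac{4wp}d\pi_y-\mathcal D_\epsilon(y)\Big|\le(42p+4\kappa)2^{-p}\le\frac\delta8 .
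$$
Conditioned on a return in Step 3, the output is thus within total variation distance $\delta/8$ of $\mathcal D_\epsilon$. Each repetition returns with probability $\Omega(d/(wp))=\Omega(1/p)$, so Step 4 is reached with probability at most $2^{-p}$. The ideal algorithm has total error at most $\delta/8+3\cdot2^{-p}\le\delta/4$.

By Lemmas 10 and 12, the ideal algorithm makes at most $R=\operatorname{poly}(p)$ calls to Norm and Solve in expectation. Implement these calls with $\zeta=\delta/(4R)$, and charge each ideal call the deterministic cost bound of Lemma 9. All empirical distributions and pools have size at most $\kappa\operatorname{poly}(p)$. The expected ideal cost is therefore at most some $\bar T=\kappa^\alpha\operatorname{poly}(p)$.

The actual algorithm uses the unconditioned subroutines and stops, with an arbitrary output, if its cost reaches $4\bar T/\delta$. Couple it with the ideal algorithm until the first incorrect subroutine answer. Such an answer occurs with probability at most $\zeta R=\delta/4$. By Markov's inequality, the ideal run reaches the cutoff with probability at most $\delta/4$.

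The actual error is thus at most $3\delta/4$. The expected cost is at most $\bar T+(\delta/4)(4\bar T/\delta)=2\bar T$, and the cutoff gives the worst-case bound. ∎

## Appendix G: Proof of Theorem 2

*Proof.* We construct the family and then reduce search to sampling. Here $y_1$ denotes the first coordinate of $y$. Let $q$ be uniform on the line $\{(c,0,\dots,0):c\in\mathbb Z_G\}$. Then $\phi_y$ depends only on $y_1$, and the $G$ resulting vectors are orthonormal.

The assumptions imply $D\ge2$. The set $\{y:y_1\ne0\}$ has at least $n/2$ points, and an even number of them are fixed by negation. It therefore splits into pairs that are invariant under negation.

Since $n\ge4\kappa$, there is an even integer $\beta n$ with $1/(2\kappa)\le\beta\le1/\kappa$. Form $R=\lfloor\kappa/2\rfloor$ disjoint blocks of $\beta n$ points from these pairs. An instance is specified by one marked block. With $\lambda_0=1/Q_{\max}-\beta\ge0$, set
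$$
a(y)=\begin{cases}G\lambda_0,&y_1=0,\\ 1,&y\text{ in the marked block},\\ 0,&\text{otherwise}.\end{cases}
$$
The function $a$ is even and has maximum 1, because $Q_{\max}\ge G$. Moreover, $k(0,0)=Q_{\max}(\lambda_0+\beta)=1$.

On the span of the $\phi_y$, the eigenvalues of $K$ are $\lambda_c=\mathbb E_y[a(y)\mathbf 1_{y_1=c}]$. The probability that $y_1=c$ under $\mathcal D_\epsilon$ is proportional to $f(\lambda_c)$, where $f(\lambda)=\lambda/(\lambda+\mu)$. By subadditivity, the marked block has weight $\sum_{c\ne0}f(\lambda_c)\ge f(\beta)$.

If $\epsilon\le1$, then $\beta\ge\mu/2$, so $f(\beta)\ge1/3\ge f(\lambda_0)/3$. If $\epsilon>1$, then $\beta\ge\lambda_0$, so $f(\beta)\ge f(\lambda_0)$. In both cases the marked block has probability at least $1/4$. A sampler with error $1/8$ therefore identifies it with probability at least $1/8$.

The data oracle is the same for every instance, and a query to $Q$ tests at most one block. If the sampler makes at most $T$ queries in expectation, stopping it after $16T$ queries leaves success probability at least $1/16$. For a uniformly random marked block, such a classical algorithm succeeds with probability at most $(16T+1)/R$. Hence $T=\Omega(\kappa)$.

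A coherent query to $Q$ can be simulated with two queries to the marking oracle. Finding one marked item among $R$ with constant probability requires $\Omega(\sqrt R)$ quantum queries [24], which gives the quantum bound. ∎
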